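\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\Mob{M\ddot ob}
\newcommand\ZZ{\mathbb Z}
\newcommand\one{\mathbf 1}
\newcommand\eps\varepsilon

\title[Regular digraphs with prescribed non-zero spectrum]{Locally tree-like regular digraphs\\ with prescribed non-zero spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d\ge2$ and let $H$ be a strongly connected aperiodic $d$-regular digraph. For every~$L$, we construct a $d$-regular digraph with exactly the same non-zero eigenvalues as~$H$, in which the only cycles of length at most~$L$, orientation disregarded, are disjoint directed cycles. The edge shifts of the two digraphs are even conjugate. Together with the theorem of Kim, Ormes and Roush, this determines the non-zero spectra of strongly connected aperiodic $d$-regular digraphs of girth larger than~$g$, for every~$d$ and~$g$. It also shows that the star moments can converge to those of the $d$-regular directed tree along a sequence of digraphs whose only non-zero eigenvalue is a simple eigenvalue~$d$.
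\end{abstract}

\maketitle

\section{Introduction}
The spectrum of a graph carries the same information as its numbers of closed walks. For an undirected regular graph, this ties the eigenvalues closely to the local geometry. They determine the girth, and McKay~\cite{McKay} showed that their empirical distribution approaches the spectral measure of the regular tree whenever short cycles are rare.

A $d$-regular digraph~$G$ with adjacency matrix~$A_G$ has two kinds of moments. The traces $\Tr A_G^k$ count directed closed walks and are equivalent to the non-zero eigenvalues. The star moments $\Tr A_G^w:=\Tr A_G^{w_1}\cdots A_G^{w_k}$, for $w\in\{1,*\}^k$, count closed walks which may also go against the arcs. Dadoun and Oliveira Santos~\cite{DS} proved that if $G_m$ has $o(|G_m|)$ cycles of each length, then
\begin{equation}\label{eq:star}
\frac1{|G_m|}\Tr A_{G_m}^w\xrightarrow[m\to\infty]{}M_d(w)\qquad\text{for every word }w,
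\end{equation}
where $M_d(w)$ is the star moment of the $d$-regular directed tree, for which they gave a combinatorial formula. Their motivation was the oriented Kesten--McKay law for the eigenvalues of \emph{random} regular digraphs, which He and Huang~\cite{HH} have since established. McKay's theorem, however, is deterministic. This leaves the question of what the absence of short cycles implies, by itself, about the eigenvalues of a regular digraph. We answer it for the non-zero eigenvalues in the aperiodic case: the only consequence is that there are no short directed cycles.

Our digraphs are finite and may have loops and parallel arcs. A digraph is \emph{$d$-regular} if all in- and out-degrees equal~$d$, and \emph{primitive} if it is strongly connected and aperiodic. A \emph{cycle} is a cycle of the underlying undirected multigraph, possibly of length~$1$ or~$2$, and the \emph{girth} is the least length of a cycle. The \emph{non-zero spectrum} is the multiset of non-zero roots of the characteristic polynomial. Two digraphs are \emph{conjugate} if their spaces of bi-infinite directed walks (their edge shifts) are homeomorphic by a map commuting with the shift. Conjugate digraphs have the same numbers of periodic points $\Tr A^k$, hence the same non-zero spectrum. They also have the same Jordan blocks at the non-zero eigenvalues~\cite[Chapter~7]{LM}.

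\begin{theorem}[Removal of all short non-directed cycles]\label{thm:main}
Let $d\ge2$ and $L\ge1$, and let $H$ be a primitive $d$-regular digraph. There are arbitrarily large primitive $d$-regular digraphs~$G$, conjugate to~$H$, whose cycles of length at most~$L$ are directed and pairwise vertex-disjoint.
\end{theorem}

\noindent
The directed cycles cannot be removed, since the traces detect them. If $H$ has none of length at most~$L$, then $G$ has girth larger than~$L$. This leads to an exact solution of the inverse problem for the non-zero spectrum under a girth constraint. Below, $\Mob$ is the M\"obius function.

\begin{theorem}[Non-zero spectra of regular digraphs of large girth]\label{thm:spectra}
Let $d\ge2$ and $g\ge1$. Let $\Lambda$ be a finite multiset of non-zero complex numbers, with power sums $s_k:=\sum_{\lambda\in\Lambda}\lambda^k$. Then $\Lambda$ is the non-zero spectrum of a primitive $d$-regular digraph of girth larger than~$g$ if and only if
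\begin{enumerate}[label=\textup{(\alph*)}]
\item $\prod_{\lambda\in\Lambda}(x-\lambda)$ has integer coefficients;
\item $d$ occurs once in~$\Lambda$, and all other elements have modulus less than~$d$;
\item $\sum_{j\mid k}\Mob(k/j)\,s_j\ge0$ for every $k\ge1$;
\item $s_1=\cdots=s_g=0$.
\end{enumerate}
\end{theorem}

Our last result compares the two kinds of moments. Call a word \emph{balanced} if the letters~$1$ and~$*$ occur in it equally often.

\begin{theorem}[Star moments with a fixed non-zero spectrum]\label{thm:star}
Let $d\ge2$ and let $H$ be a primitive $d$-regular digraph.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some sequence of $d$-regular digraphs conjugate to~$H$ satisfies~\eqref{eq:star}.
\item For every $d$-regular digraph~$H'$, there is a sequence~$(G_m)$ of $d$-regular digraphs conjugate to~$H$ such that $|G_m|^{-1}\Tr A_{G_m}^w$ tends to $|H'|^{-1}\Tr A_{H'}^w$ if $w$ is balanced, and to~$0$ otherwise.
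\end{enumerate}
\end{theorem}

\noindent
For instance, let $H$ be one vertex with $d$ loops. The digraphs of Theorem~\ref{thm:main} then have at most $d^j/j$ cycles of each length $j\le L$, and a power of~$A_G$ is a multiple of the all-ones matrix. They converge locally to the directed tree, although the random walk on each of them is exactly uniform after finitely many steps.

Without regularity or girth, the inverse problem for the non-zero spectrum was studied by Boyle and Handelman~\cite{BH} and solved for integer matrices by Kim, Ormes and Roush~\cite{KOR}. Marcus~\cite{Marcus} showed that a primitive digraph with spectral radius~$d$ is conjugate to a $d$-regular one. His proof splits vertices, which creates vertices with common neighbourhoods and gives no control of the girth. Similarly, the de Bruijn and Kautz digraphs are the standard counterexamples to a directed Alon--Boppana bound~\cite[\S3.4]{Parz}, \cite{BZ}, but they are line digraphs and have an alternating $4$-cycle through almost every arc. Finally, it is known that local convergence need not control logarithmic determinants; see Kammeyer~\cite{Kam}. The new point here is that the degree, the absence of short non-directed cycles, and every non-zero eigenvalue can be prescribed simultaneously and exactly.

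The digraph~$G$ has three parts. The first is a wide layered network of large girth which forgets the starting point of a walk. The second is a much smaller digraph of degrees at most~$d$, which contains all directed cycles avoiding that network. The third is a union of acyclic digraphs, which corrects the generating function of returns to the network one coefficient at a time. We use polynomial matrices as in~\cite{KOR,BW}, and the idea of placing the short periodic orbits in series comes from~\cite{KOR}. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:cons} deduces the other two theorems and discusses what remains open.

\section{Construction of the digraphs}\label{sec:proof}
We fix $d$, $L$ and~$H$. Positive constants $c,C$ and the constants in $O(\cdot)$ and~$\asymp$ depend only on them. All walks in this section are directed.

\subsection{Perfect mixers of large girth.}
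A \emph{network} of width~$N$ and depth~$\ell$ has layers $0,\ldots,\ell$ of $N$ vertices each. Its arcs go from each layer to the next, and form a $d$-regular bipartite multigraph at each of these $\ell$ steps. It is a \emph{mixer} if every vertex of the first layer is joined to every vertex of the last layer by exactly $d^\ell/N$ walks.

\begin{lemma}\label{lem:mixer}
There are a power~$N_0$ of~$d$ and a constant~$C_0$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $i\ge0$, there is a network~$W_i$ of width~$N_0$, depth~$i$ and girth larger than~$L$.
\item For every power $N>N_0$ of~$d$ and every $\ell\ge C_0\log N$, there is a mixer of width~$N$, depth~$\ell$ and girth larger than~$L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct, by induction on $g\ge2$, a periodic network with layers indexed by~$\ZZ$, of girth at least~$g$, whose width is a power of~$d$ and whose period is a mixer. For $g=2$, take width~$1$.

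Given such a network, label its arcs by elements of $V:=(\ZZ/d\ZZ)^r$. This defines a covering network, in which an arc $x\to y$ with label~$v$ lifts to the arcs $(x,u)\to(y,u+v)$, $u\in V$. By Fourier transform, the walk matrix of the cover between two layers is a direct sum over the characters~$\chi$ of~$V$. The summand for~$\chi$ is the walk matrix of the base, with an arc labelled~$v$ given weight~$\chi(v)$.

Take $d^{r-1}>(2d)^g$, and allot two consecutive periods to each $\chi\ne1$. Choose $v$ with $\chi(v)\ne1$. In the last step of the first period, number the arcs leaving each vertex $0,\ldots,d-1$, and require arc~$j$ to have its label in $jv+\ker\chi$. In the second period, require all labels to lie in $\ker\chi$. For the weights given by~$\chi$, that last step has zero row sums and the second period has a constant walk matrix, so their product vanishes. Hence the cover of these $2(d^r-1)$ periods is a mixer. We repeat their labels periodically.

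Each arc has at least $d^{r-1}$ permitted labels and lies on at most $(2d)^g$ cycles of length~$g$. Such a cycle is shorter than the new period. Choosing the labels one at a time, we can therefore make their signed sum non-zero on every cycle of length~$g$. The cover then has girth at least $g+1$, which completes the induction.

Take $g=L+1$, and let $N_0$ be the width. Segments of this network give~(a). For~(b), write $N=N_0d^r$ and allot two periods to each basis vector~$e_i$ of $(\ZZ/d\ZZ)^r$. Give arc~$j$ in the last step of the first period the label~$je_i$, and give all other arcs the label~$0$. Every $\chi\ne1$ is non-trivial on some~$e_i$, so the cover is a mixer after $2r$ periods. It remains one when further steps are added, and its girth is at least that of the base.
\end{proof}

\subsection{Systems and their recodings.}
We use two variables related by $z=dt$. For a series~$X$, we write $X_k$ for the coefficient of~$z^k$, $X_{<k}$ and $X_{\ge k}$ for its truncations, and $X(1)$ for its value at $z=1$. Inequalities between series, or matrices of series, are coefficientwise. A walk of length~$k$ has weight~$t^k$, so that the coefficients in~$z$ of a generating function are walk counts divided by~$d^k$. A \emph{digit polynomial} is a polynomial in~$t$ with coefficients in $\{0,\ldots,d-1\}$.

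A \emph{system} is a finite digraph whose arcs, which we call \emph{edges}, have non-negative integer lengths, with no directed cycle of length zero. It is described by a matrix over $\ZZ_{\ge0}[t]$. Its shift space consists of the bi-infinite paths in which every edge carries an integer starting time and ends when the next one starts. Two paths are close when they agree on a long time interval around~$0$, and the shift translates time. When all lengths equal~$1$, this is the edge shift. The following operations are invertible local recodings of paths, so they produce conjugate systems (compare~\cite{BW}).
\begin{itemize}
\item \emph{Push.} Remove an edge $v\to w$ with $v\ne w$, and add its concatenations with all the edges leaving~$w$. There is a time-reversed version of this operation.
\item \emph{Split.} Choose some loops at~$v$. Add a vertex~$v'$, move the tails of all other edges leaving~$v$ to~$v'$, and add an edge $v\to v'$ of length zero, called a \emph{link}.
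\item \emph{Retime.} For an integer function~$\pi$ on the vertices, add $\pi(w)-\pi(v)$ to the length of each edge $v\to w$, provided no length becomes negative.
\end{itemize}

An \emph{open system} $(M,a,b,f)$ has a source, a sink, and a set of \emph{core} vertices. The matrix~$M$ counts the edges inside the core, the row~$a$ those from the source to the core, the column~$b$ those from the core to the sink, and the polynomial~$f$ those from the source to the sink. We write
\[
R:=(I-M)^{-1},\qquad F:=f+aRb,
\]
and call $F$ the \emph{transfer series}. For integers $\mu$ and $N\mid d^\mu$ to be chosen, the \emph{closure} of an open system is obtained by adding $d^\mu/N$ edges of length~$\mu$ from the sink to the source. These edges will eventually be replaced by a mixer.

\begin{lemma}\label{lem:ports}
Suppose that two open systems $(M,a,b,f)$ and $(M,a',b',f')$ have the same transfer series, and that $(a-a')R$ and $R(b-b')$ have polynomial entries. Then their closures are conjugate.
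\end{lemma}

\begin{proof}
Push the edges of length less than~$k$ from the source to the core until none is left. This replaces $a$ by $(aR)_{\ge k}(I-M)$. The time-reversed operations replace $b$ by $(I-M)(Rb)_{\ge k}$. Neither $M$ nor $F$ changes. For large~$k$, the two systems therefore lead to the same result.
\end{proof}

\noindent
If $a'=a-p(I-M)$ and $b'=b-(I-M)q$, then equality of the transfer series means that
\begin{equation}\label{eq:bypass}
f'=f+pb+a'q.
\end{equation}

\subsection{Cutting the digraph open.}
Passing to the line digraph if necessary, we assume that $H$ has $n\ge2$ vertices. There are a directed cycle~$\gamma$ based at some vertex and two distinct arcs $e,e'$ outside~$\gamma$, respectively entering and leaving that vertex. Indeed, take for~$\gamma$ a loop if there is one, and any directed cycle otherwise. Let $u:=e\gamma^me'$ and let $s$ be the length of this walk. Each of $e,e'$ occurs only once in~$u$. We let $m\to\infty$, and all subsequent statements are for large~$s$. Put
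\[
\mu:=d^s,\qquad K:=\lceil\mu^{1.7}\rceil,\qquad S:=\mu^{-1}(1+z+\cdots+z^{\mu-1}),
\]
and fix a negative power~$\delta$ of~$d$ with $\delta\le1/(100n)$. We shall define a number $\kappa\asymp1/\mu$ below. Let $\alpha$ be the least power of~$d$ with $\alpha\ge e^{0.9\kappa K}$, and let $N:=\alpha^2/\delta$. Thus
\begin{equation}\label{eq:scales}
\kappa K\asymp\log\alpha\asymp\log N\asymp\mu^{0.7}.
\end{equation}
We write $X\lesssim Y$ when $X\le\exp(C\mu^{0.6})\,Y$. The factor hidden in this notation absorbs powers of~$\mu$ and $e^{Cs^2}$, and is negligible compared with any fixed positive power of~$\alpha$.

\begin{lemma}\label{lem:open}
There are $\kappa\asymp1/\mu$ and an open system $(M_0,a_0,b_0,0)$ whose closure is conjugate to~$H$, with the following properties. Here $R_0:=(I-M_0)^{-1}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The core has at most $n+s$ vertices, and its edges have lengths in $[1,3\mu]$. The vectors $a_0$ and~$b_0$ are supported at one vertex~$o$, where they equal $\alpha S$ and $\alpha zS$.
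\item Every entry of $(R_0)_k$ is at most $\mu^Ce^{-\kappa k}$, and is $\gtrsim e^{-\kappa k}$ if $k\ge4\mu$.
\item The entries of $(a_0R_0)(1)$ and $(R_0b_0)(1)$ belong to $d^{-3\mu}\ZZ$.
\item The transfer series satisfies $F_0=0$, $F_k\gtrsim\alpha^2e^{-\kappa k}$ for $k\ge1$, $F(1)=N$, and $F'(1)\in\ZZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give a left-infinite walk of~$H$ the state $j\in\{1,\ldots,s\}$ if it ends with the first $j$ arcs of~$u$. There is at most one such~$j$. If there is none, its state is its final vertex. The state depends only on the last $s$ arcs, and the current state and the next arc determine the next state. The states which occur thus form a digraph~$H_u$ of out-degree~$d$, conjugate to~$H$. Let $o$ be the state~$s$. The stationary probabilities of the random walk on~$H_u$ are integer multiples of that of~$o$, which is $1/(n\mu)$.

For some constant~$c_0$, any two states are joined by a walk of length $s+c_0$ with no intermediate visit to~$o$. We call it a \emph{connector}. To find it, represent the two states by walks $w,w'$ of length~$s$ in~$H$, and insert $c_0$ arcs between them. An occurrence of~$u$ which straddles the end of~$w$ begins at the last~$e$ in~$w$, so it prescribes the first inserted arc. An occurrence which straddles the beginning of~$w'$ ends at the first~$e'$ in~$w'$, so it prescribes the last inserted arc. As $d\ge2$, both prescriptions can be avoided, and primitivity supplies the arcs in between.

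Let $E$ be the generating function of first returns to~$o$. We estimate it by the classical method for pattern occurrences~\cite{GO}. Two occurrences of~$u$ cannot overlap, so
\[
\frac1{1-E}=1+\frac{z^sh(z)}{\mu(1-z)},\qquad\text{that is,}\qquad
1-E=\frac{1-z}{1-z+\mu^{-1}z^sh(z)},
\]
where $h(z)/(1-z)$ counts the walks of~$H$ from the end of~$u$ to its beginning. By primitivity, $h$ is analytic in a fixed disc of radius larger than~$1$, and $h(1)=1/n$. By Rouch\'e's theorem, the denominator has exactly one zero~$z_0$ in $|z|\le1+1/s$, and $z_0=1+(1+o(1))/(n\mu)$. Its derivative there is $-1+o(1)$, and $1-E$ is bounded on the boundary circle. Cauchy's formula gives
\begin{equation}\label{eq:return}
E_k=\frac{1+o(1)}{n\mu}\,z_0^{-k}\qquad\text{uniformly for }k\ge s^3.
\end{equation}
In particular, $\delta z^{\mu+1}S^2\le E/2$.

Push the edges leaving~$o$ until each is a loop or has length~$3\mu$. Then remove loops at~$o$ with generating polynomial $\delta z^{\mu+1}S^2$, and let $M_0$ be the remaining matrix. Its first-return series at~$o$ is $\Psi:=E-\delta z^{\mu+1}S^2$. For fixed $x\in[0,1)$, the value of~$E$ at $z=e^{x/(n\mu)}$ tends to $1/(1-x)$, while the removed term lies between $\delta$ and~$e^3\delta$. Hence there is a number~$\kappa$ with
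\[
\Psi(e^\kappa)=1,\qquad \frac\delta{3n\mu}\le\kappa\le\frac1{2n\mu},\qquad E(e^\kappa)\le3.
\]
Define $a_0,b_0$ by~(a). Since $\alpha zS\cdot(z^\mu/N)\cdot\alpha S=\delta z^{\mu+1}S^2$, taking the closure restores the removed loops.

Let $Z:=R_0(o,o)=1/(1-\Psi)$. Then $Z_ke^{\kappa k}$ is the probability of a renewal at time~$k$ for the step law $(\Psi_je^{\kappa j})_j$, so it is at most~$1$. By~\eqref{eq:return}, the probability of a step $j\ge s^3$ lies between $c\mu^{-1}e^{-Cj/\mu}$ and $C\mu^{-1}e^{-cj/\mu}$. We claim that
\begin{equation}\label{eq:renewal}
Z_ke^{\kappa k}\ge e^{-Cs^2}\qquad(k\ge s^3).
\end{equation}
For $k\le2\mu s^2$, a single step suffices. For larger~$k$, the interval $(k-2\mu s^2,k-\mu s^2]$ contains a renewal with probability $1-O(\mu e^{-cs^2})$, and we make one more step from there.

Consider the walks of~$H_u$ between two given states with no intermediate visit to~$o$. Adding a connector at each end other than~$o$ injects them into the first returns to~$o$, so their generating function is $O(\mu^2)$ at $z=e^\kappa$. Decomposing a walk at its first and last visits to~$o$ gives the upper bound in~(b). For the lower bound, go to~$o$ by a connector if necessary, and use~\eqref{eq:renewal}. If the target is not~$o$, continue with a non-loop edge of length~$3\mu$ and a second connector. These edges have total weight $\sum_{j>3\mu}E_j\ge c$ at $z=1$.

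We have $Z(1)=1/\delta$, and the walk on~$H_u$ hits~$o$ almost surely. So all entries of $(R_0b_0)(1)$ equal $\alpha/\delta$. For $v\ne o$, the number $\delta R_0(o,v)(1)$ is the expected number of visits to~$v$, at times at least~$3\mu$, during an excursion from~$o$ in~$H_u$. The expected total number of visits is an integer, being a ratio of stationary probabilities, and the earlier visits contribute an element of $d^{-3\mu}\ZZ$. This proves~(c).

Finally, $F=\alpha^2zS^2Z$. The lower bound in~(d) follows from $Z_0=1$ and~\eqref{eq:renewal}. Since $E'(1)=n\mu$, we find $F(1)=N$ and $F'(1)=Nn\mu/\delta-N\mu$.
\end{proof}

\subsection{Making the core light.}
Let $\theta>0$ be the constant, depending only on $d$ and~$L$, which will be fixed in Lemma~\ref{lem:realize}. A matrix~$M$ over $t\ZZ_{\ge0}[t]$ is \emph{light} if, after deleting at most one \emph{exceptional} loop at each vertex,
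\begin{equation}\label{eq:light}
\sum_{w}\sum_k\sqrt{M(v,w)_k}\le\theta\quad\text{and}\quad\sum_{w}\sum_k\sqrt{M(w,v)_k}\le\theta\qquad\text{for every }v.
\end{equation}
This condition will allow us to realize~$M$ with degrees at most~$d$ and with no short cycles other than the exceptional loops.

\begin{proposition}\label{prop:light}
There is an open system $(M,a,b,f)$ whose closure is conjugate to~$H$, whose transfer series is the series~$F$ of Lemma~\ref{lem:open}, and such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M$ is light, has at most $\mu^{0.51}$ rows and has degree at most $\mu^{1.56}$, while $a$ and~$b$ have degree at most $1.015K$;
\item entrywise, $R_k\lesssim e^{-\kappa k}$ and $(aR)_k,(Rb)_k\lesssim\alpha e^{-\kappa k}$ for all~$k$, and $(aR)_k,(Rb)_k\gtrsim\alpha e^{-\kappa k}$ for $K/4\le k\le K$;
\item the entries of $(aR)(1)$ and $(Rb)(1)$ belong to $d^{1-K}\ZZ$;
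\item $2.019K\le\deg f\le2.03K$, and $f_k\ge d^{-K/10}$ for $1.5K\le k\le\deg f$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: spreading the edges at the source and the sink.}
Let $K':=\lceil1.01K\rceil$. Choose numbers $\omega_k\in\mu^{-2}\ZZ$ which vanish for $k\le K/8$, then increase strictly up to $\omega_{K'}=1$, and equal~$1$ afterwards. With $U:=a_0R_0$, put
\[
\hat p:=\sum_k(1-\omega_k)U_kz^k+\eps,\qquad \hat a:=a_0-\hat p(I-M_0).
\]
The sum has entries in $\ZZ[t]$ because $\mu^3\mid\alpha$. Here $\eps$ is a row of digit polynomials supported in degrees $K/2<k<K'$, chosen so that $\hat p(1)$ has entries in $d^{-\lfloor K/2\rfloor}\ZZ$. Since $\deg a_0<K/8$, we have
\[
\hat a_k=\sum_{j<k}(\omega_k-\omega_j)\,U_j\,(M_0)_{k-j}-\eps_k+(\eps M_0)_k.
\]
Thus $\hat a_k=0$ for $k\le K/8$, and $\hat a_k=(\hat pM_0)_k\ge0$ for $k\ge K'$. In between, Lemma~\ref{lem:open}(b) gives, entrywise,
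\begin{equation}\label{eq:full}
\hat a_k\ge\mu^{-2}U_k-d^{1-k}\gtrsim\alpha e^{-\kappa k}\qquad(K/8<k\le K').
\end{equation}
Define $\hat q$ and $\hat b:=b_0-(I-M_0)\hat q$ symmetrically, and set $f:=\hat pb_0+\hat a\hat q\ge0$. By Lemma~\ref{lem:ports} and~\eqref{eq:bypass}, we may replace our system by $(M_0,\hat a,\hat b,f)$. Note that $\hat aR_0\le a_0R_0$ and $R_0\hat b\le R_0b_0$, and that both left-hand sides take values in $d^{-\lfloor K/2\rfloor}\ZZ$ at $z=1$.

The polynomial~$f$ will not change again, so we check~(d) now. All entries of $\hat p_k$ and $\hat q_k$ are at least $e^{-2\kappa K}$ for $4\mu\le k<K'$. We have $K'\le\deg\hat a\le K'+3\mu$, and a non-zero coefficient of~$M_0$ is at least $d^{-3\mu}$. Hence some entry of the top coefficient of~$\hat a$ is at least $d^{-3\mu}e^{-2\kappa K}$. It follows that $\deg f=\deg\hat a+K'-1$, and that $f_k\ge d^{-3\mu}e^{-4\kappa K}\ge d^{-K/10}$ for $1.5K\le k\le\deg f$.

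\smallskip
\emph{Step 2: placing the loops in series.}
This step is a form of Lazard elimination~\cite{Reut}. Order the core vertices, and call an edge between distinct core vertices \emph{forward} or \emph{backward} according to this order. Put
\[
T:=\lceil\mu^{1.55}\rceil,\qquad k_0:=\lceil16n/\theta^2\rceil,\qquad\beta:=\theta/(4\sqrt n).
\]
We treat the original core vertices in increasing order. Starting with one of them as the current vertex~$v$, repeat the following.
\begin{enumerate}[label=(\roman*)]
\item Push backward edges leaving~$v$ of length at most~$T$ until none is left.
\item If $v$ has no loop of length at most $\mu^{1.01}$, pass to the next original vertex. Otherwise let $k$ be the least length of a loop at~$v$. Define a \emph{batch} to be one loop of length~$k$ if $k<k_0$, and all loops with lengths in $[k,k+\beta\sqrt k]$ if $k\ge k_0$. Split~$v$, leaving it this batch. Insert $v'$ immediately after~$v$ in the order, and make it the current vertex.
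\end{enumerate}
Part~(i) terminates because there are finitely many walks of length at most~$T$ from~$v$. Distinct loops of length~$k$ give distinct periodic orbits of least period~$k$, so there are always at most $\Tr A_H^k/k\le nd^k/k$ of them. After a split and the ensuing pushes, the loops at~$v'$ of length at most~$T$ consist of an old loop outside the batch followed by any number of loops in the batch. Consequently, $O(1)$ splits remove the lengths below~$k_0$, and each later split raises the least length~$k$ by at least $\beta\sqrt k$. Each original vertex is thus replaced by a chain of $O(\mu^{0.505})$ vertices joined by links. There are at most $\mu^{0.51}$ core vertices in all. The degrees of the core matrix and of the column of edges to the sink increase by $O(T)$ per original vertex, hence by $O(sT)$ in all.

Walks between two given vertices of the new system inject, preserving length, into walks between their original vertices. This also holds for the source and the sink. So the upper bound $\mu^Ce^{-\kappa k}$ for the core resolvent persists, as does the resulting bound $\alpha\mu^Ce^{-\kappa k}$ for walks from the source or to the sink. The edges of~$\hat a$ still enter the first vertex of each chain, and the edges of~$\hat b$ now leave its last vertex. Following links, we see that~\eqref{eq:full} bounds from below the walks from the source to each core vertex, and likewise those from each core vertex to the sink.

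We also track denominators at $z=1$. A push from the current vertex~$v$ through~$w$ subtracts from the series of walks from the source to~$w$ a multiple $t^j$, $j\le T$, of the series of walks from the source to~$v$. The latter is still the corresponding entry of $\hat aR_0$. A split copies it to~$v'$. The series of walks to the sink are unchanged by pushes. At a split, the series for~$v'$ is $1-\varphi$ times that for~$v$, where $\varphi$ counts the batch. The degrees of the batches add up to at most $2\mu^{1.52}$. All these values therefore lie in $d^{-\lfloor K/2\rfloor-T}\ZZ$.

\smallskip
\emph{Step 3: retiming.}
Retime with $\pi(v):=js^2$ for the $j$-th core vertex, and $\pi:=0$ at the source and the sink. Lengths change by at most $s^2\mu^{0.51}$. Backward edges had length greater than~$T$, and edges from the core to the sink had length greater than~$K/8$, so all these lengths remain positive. The bounds of Step~2 give (b), (c) and the degree bounds in~(a).

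It remains to check lightness. After retiming, a coefficient of a forward entry is at most $\mu^Cd^{-s^2}$. A coefficient of a backward entry is at most $\mu^Ce^{-\kappa T}d^{s^2\mu^{0.51}}$. A coefficient of the loops at the last vertex of a chain is at most $\mu^C\exp(-\kappa\mu^{1.01})$. Each bound is smaller than every fixed power of~$1/\mu$, and there are only $\mu^{O(1)}$ coefficients, so their contribution to~\eqref{eq:light} is~$o(1)$. A batch with $k\ge k_0$ contributes at most $(\beta\sqrt k+1)\sqrt{n/k}\le\theta/2$. The remaining batches are single loops, which we declare exceptional.
\end{proof}

\subsection{Realization with degrees at most~$d$.}
Let $\Gamma$ be a digraph with in- and out-degrees at most~$d$. We complete the degrees to~$d$ by dangling incoming arcs, called \emph{entries}, and dangling outgoing arcs, called \emph{exits}. There are equally many of each. Let $\Phi_\Gamma$ count the walks which begin with an entry and end with an exit, both included in the length. Expanding $t(dI-A_\Gamma)=(z-1)I+(I-tA_\Gamma)$ gives
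\begin{equation}\label{eq:flow}
\begin{aligned}
\Phi_\Gamma&=t^2\,\one^{\top}(dI-A_\Gamma)(I-tA_\Gamma)^{-1}(dI-A_\Gamma)\one\\
&=\#\{\text{entries}\}\;t+|\Gamma|\,(z-1)+(z-1)^2\,\one^{\top}(I-tA_\Gamma)^{-1}\one.
\end{aligned}
\end{equation}
For example, $\Phi_{W_i}=N_0z^{i+2}$. We shall use Kraft's theorem: a $d$-ary rooted tree with leaves at prescribed depths~$h_j$ exists when $\sum_jd^{-h_j}\le1$, and in the case of equality every internal vertex has $d$ children.

\begin{lemma}\label{lem:realize}
The following holds if $\theta$ is small enough in terms of $d$ and~$L$. Let $M$ be a light $J\times J$ matrix of degree at most~$D$, where $D\ge2$. There are a row~$a^\flat$ and a column~$b^\flat$ over $t\ZZ_{\ge0}[t]$, of degree at most~$D$, with
\begin{equation}\label{eq:kraft}
a^\flat(1)+d^{-2}\one^{\top}=\one^{\top}(I-M(1)),\qquad b^\flat(1)+d^{-2}\one=(I-M(1))\one,
\end{equation}
and with this property. Suppose that $a',b'$ have degree at most $D'\ge D$, and that every entry of $a'-a^\flat$ and of $b'-b^\flat$ lies in $t^3\ZZ_{\ge0}[t]$ and has value $d^{-2}$ at $z=1$. Then there is a digraph~$\Gamma_0$ of degrees at most~$d$, with $(JD')^{O(1)}$ vertices including the $J$ core vertices, such that:
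\begin{enumerate}[label=\textup{(\alph*)}]
\item among walks with no intermediate core vertex, those between core vertices are counted by~$M$, those from entries to core vertices by~$a'$, and those from core vertices to exits by~$b'$;
\item the complement of the core has no directed cycle, and walks from an entry to an exit which avoid the core have length at most~$D'$;
\item the cycles of length at most~$L$ are directed and pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{bundle} of order~$i$ is built as follows. Join a start vertex to one vertex in the first layer of~$W_i$ by a path of length~$L$. Join the vertices of the last layer, by disjoint paths of length~$L$, to the leaves of a complete $d$-ary in-tree with $N_0$ leaves. The root of this tree is the end vertex. There are exactly $d^i$ walks from start to end, all of length $i+\lambda$, where $\lambda:=2L+\log_dN_0$.

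Expand in base~$d$ the number of non-exceptional edges of length~$k$ from~$v$ to~$w$. For each power~$d^i$, counted as often as its digit, take a bundle of order~$i$. We attach its start to a leaf at depth $\lfloor(k-i-\lambda)/2\rfloor$ of an out-tree rooted at~$v$, and its end to a leaf at depth $\lceil(k-i-\lambda)/2\rceil$ of an in-tree rooted at~$w$. These leaves contribute at most $C\sqrt{M(v,w)_k}$ to either Kraft sum, where $C$ depends only on $d$ and~$L$ and the exceptional loop is omitted from~$M$. Choose $\theta$ with $C\theta\le1/4$. Then all the depths are positive. Since $1/d+1/d^2+1/4\le1$, we can also reserve in each tree one arc at the root for the exceptional loop, and one leaf at depth~$2$, called a \emph{port}. Realize each exceptional loop by a directed cycle on new vertices through its core vertex. A cycle of the resulting digraph is such a loop, lies in some~$W_i$, or properly contains one of the paths of length~$L$. This gives~(c).

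Let $a^\flat$ count the walks from entries to their first core vertex which do not visit a port, and define $b^\flat$ symmetrically. The backward random walk from a core vertex first reaches a core vertex, an entry, or its port, and the last event has probability~$d^{-2}$. This and the forward analogue give~\eqref{eq:kraft}.

Write an entry of $a'-a^\flat$ as $t^2\xi$, so that $\xi(1)=1$. Expand the coefficients of~$\xi$ in base~$d$, writing $\xi$ as a sum of $O(D'^2)$ terms $d^it^k$. By Kraft's theorem, we can root at the corresponding in-port a full $d$-ary in-tree with a leaf at depth $k-i$ for each term. If $i=0$, delete this leaf, which leaves an entry. If $i\ge1$, identify it with a vertex in the last layer of a new copy of~$W_{i-1}$. The walks from entries to the port are then counted by~$\xi$. Treat the out-ports symmetrically. No short cycle is created, and (a), (b) and the size bound follow from the construction.
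\end{proof}

From now on, $(M,a,b,f)$ is the system of Proposition~\ref{prop:light} and $D:=\lfloor\mu^{1.56}\rfloor$. We next replace $a$ and~$b$ by vectors to which Lemma~\ref{lem:realize} applies.

\begin{lemma}\label{lem:inflate}
There are a row~$p$ and a column~$q$ over~$\ZZ[t]$, of degree less than~$K$ and with non-negative coefficients in all degrees $k\ge K/4$, such that
\[
a':=a-p(I-M),\qquad b':=b-(I-M)q
\]
satisfy the hypotheses of Lemma~\ref{lem:realize} with $D'=1.015K$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to construct~$p$. The polynomial
\[
\xi:=(d-1)(t+t^2+\cdots+t^{K-3})+t^{K-3}
\]
has value~$1$ at $z=1$. Put $a^\sharp:=a^\flat+t^2\xi\,\one^\top$ and $Y:=(a-a^\sharp)R$. By~\eqref{eq:kraft}, $(a^\sharp R)(1)=\one^\top$. At $z=e^\kappa$ the entries of~$a^\sharp$ are $O(e^{\kappa D})$, so $(a^\sharp R)_k\lesssim e^{-\kappa k}$. Compare this with Proposition~\ref{prop:light}(b), using~\eqref{eq:scales}. We obtain $Y_k>0$ for $K/4\le k\le K$. Moreover, the row $\tau:=Y_{\ge K}(1)$ satisfies
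\[
\tau\ge(aR)_K-\sum_{k\ge K}(a^\sharp R)_k>0,\qquad \tau\lesssim\alpha e^{-\kappa K}\lesssim e^{-0.1\kappa K}.
\]
By Proposition~\ref{prop:light}(c), the entries of $\tau=(aR)(1)-\one^\top-Y_{<K}(1)$ belong to $d^{1-K}\ZZ$. They are less than~$d^{-2}$, so $\tau=\eps(1)$ for a row~$\eps$ of digit polynomials supported in degrees $3,\ldots,K-1$.

Set $p:=Y_{<K}+\eps$. Then $a'=a^\sharp+(Y_{\ge K}-\eps)(I-M)$, and hence $a'(1)=a^\sharp(1)$. Since $\deg a^\sharp<K$, this can be rewritten as
\[
a'-a^\flat=\bigl(t^2\xi\,\one^\top-\eps\bigr)+\eps M+a_{\ge K}+(Y_{<K}M)_{\ge K}.
\]
The last term involves only the $Y_k$ with $k\ge K-D\ge K/4$. So all four terms have entries in $t^3\ZZ_{\ge0}[t]$ and degree at most $1.015K$.
\end{proof}

Let $\Gamma_0$ be the digraph given by Lemma~\ref{lem:realize} for these $a',b'$. It has $\mu^{O(1)}$ vertices. Its spectral radius is less than~$d$, because $R$ converges at $z=1$. We now supply the rest of the transfer series.

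\begin{lemma}\label{lem:glue}
There are an integer $j_0\ge0$ and a digraph~$\Gamma_1$ of degrees at most~$d$, with no directed cycle and with girth larger than~$L$, such that
\[
F=\Phi_{\Gamma_0}+\Phi_{\Gamma_1}+j_0t.
\]
Apart from components with $\mu^{O(1)}$ vertices in total, $\Gamma_1$ is a disjoint union of networks~$W_i$ with $i\le3K$.
\end{lemma}

\begin{proof}
Put $P:=F-\Phi_{\Gamma_0}$. By Lemma~\ref{lem:realize} and~\eqref{eq:bypass}, $P$ belongs to $t\ZZ[t]$ and agrees with $f+pb+a'q$ in degrees above $1.015K$. The polynomial $pb+a'q$ has degree at most $2.015K$, and its coefficients in degrees above $1.5K$ are non-negative. Also, every coefficient of~$\Phi_{\Gamma_0}$ is at most $\Phi_{\Gamma_0}(1)=\mu^{O(1)}$. By Lemma~\ref{lem:open}(d) and Proposition~\ref{prop:light}(d), we have $\deg P=\deg f\le2.03K$ and
\begin{equation}\label{eq:room}
P_k\ge e^{0.2\kappa K}\quad(1\le k\le1.5K),\qquad P_k\ge d^{-K/10}\quad(1.5K<k\le\deg P).
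\end{equation}

Let $\mathcal L$ be the group of polynomials in $t\ZZ[t]$ which are congruent modulo $(z-1)^2$ to an integer combination of $t$ and $z-1$. By~\eqref{eq:flow}, it contains $\Phi_\Gamma$ whenever $\Gamma$ has no directed cycle. By~\eqref{eq:flow} and Lemma~\ref{lem:open}(d), it also contains~$P$. Since $z-1=dt-1$, Gauss's lemma shows that an element of~$\mathcal L$ of degree at least~$2$ has its leading coefficient in~$t$ divisible by~$d^2$.

For $k\ge2$, let $B(k,0)$ be a directed path with $k-2$ arcs. For $1\le i\le k-3$, form $B(k,i)$ from a directed path with $k-2-i$ arcs. Identify its first vertex with a vertex in the last layer of $W_{\lfloor i/2\rfloor}$, and its last vertex with a vertex in the first layer of $W_{\lceil i/2\rceil}$. These digraphs have $O(k)$ vertices, no directed cycle, and girth larger than~$L$. The leading term of $\Phi_{B(k,i)}$ is $d^{i+2}t^k$, and all its coefficients in~$z$ are~$O(k)$.

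Suppose that $k\le2.03K$. An entry-to-exit walk in $B(k,i)$ of length less than~$k$ uses arcs of at most one of the two networks. If its length exceeds $1.5K$, it therefore follows at least $0.4K$ arcs of the path. A random walk started at a given entry does so with probability at most $d^{-0.4K}$. Hence
\begin{equation}\label{eq:side}
\bigl(\Phi_{B(k,i)}\bigr)_j=O\bigl(Kd^{-0.4K}\bigr)\qquad(1.5K<j<k).
\end{equation}

We build $\Gamma_1$ by adding components, for $k=\deg P$ down to~$2$. At stage~$k$, the remainder $P-\Phi_{\Gamma_1}$ lies in~$\mathcal L$ and has degree at most~$k$, so its coefficient of~$t^k$ is $d^2r$ with $r\in\ZZ$. Suppose that $r\ge0$. Write $r$ as a non-negative multiple $r_0N_0d^{k-2}$ plus a sum of $O(k)$ powers~$d^i$ with $0\le i\le\max(0,k-3)$. Add $r_0$ copies of~$W_{k-2}$, and one copy of $B(k,i)$ for each power. This cancels the coefficient of~$t^k$.

The copies of~$W_{k-2}$ affect no other coefficient, and we use $O(K^2)$ digraphs $B(k,i)$ altogether. The earlier stages thus lower any coefficient in~$z$ by $O(K^3)$. In degrees above $1.5K$ they lower it by only $O(K^3d^{-0.4K})$, by~\eqref{eq:side}. In view of~\eqref{eq:room}, we have $r\ge0$ at every stage, and the final remainder is $j_0t$ with $j_0\ge0$.
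\end{proof}

\subsection{Closing the digraph.}
It remains to connect these pieces to a mixer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mixer} and~\eqref{eq:scales}, there is a mixer of width~$N$, depth~$\mu$ and girth larger than~$L$. It has $Nd$ entries and $Nd$ exits. Let $\Gamma:=\Gamma_0\sqcup\Gamma_1$. Evaluating Lemma~\ref{lem:glue} at $z=1$ and using~\eqref{eq:flow}, we see that $\Gamma$ has $Nd-j_0$ entries and as many exits. Match the entries of~$\Gamma$ with exits of the mixer, and the exits of~$\Gamma$ with entries of the mixer. Match the remaining $j_0$ exits of the mixer with its remaining entries. Each matched pair becomes one \emph{connecting arc}. The result is a $d$-regular digraph~$G$.

Whatever the matching, $G$ is conjugate to~$H$. Indeed, number the walks through the mixer from $1$ to $d^\mu/N$ separately for each pair of endpoints. Cut a bi-infinite walk of~$G$ at the core vertices and at the first and last layers of the mixer. The pieces have bounded length. Replacing each passage through the mixer by its number identifies the edge shift of~$G$ with the closure of an open system $(M,a',b',f')$. Its transfer series is $\Phi_\Gamma+j_0t=F$. Since $(a-a')R=p$ and $R(b-b')=q$, Lemma~\ref{lem:ports} and Proposition~\ref{prop:light} give the conjugacy. In particular, the edge shift of~$G$ is mixing, so $G$ is primitive.

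We choose the matching by a switching argument in the manner of Erd\H os and Sachs~\cite{ES}. Take one for which the numbers of cycles of lengths $1,\ldots,L$ form a lexicographically minimal sequence. Suppose that a connecting arc~$xy$, with $x$ in the mixer, lies on a cycle of length at most~$L$, and let $j$ be the least length of a cycle through it. As $N\to\infty$, the layer of~$x$ contains a vertex~$x'$ at undirected distance more than $L+2$ from~$x$. Let $x'y'$ be a connecting arc at~$x'$, and replace $xy,x'y'$ by $xy',x'y$. This is another admissible matching. By the choice of~$x'$, a new cycle of length at most~$L$ must contain both new arcs, together with a path from $x$ to~$y$ and a path from $x'$ to~$y'$. The first path has length at least $j-1$, so the new cycle is longer than~$j$. A cycle of length~$j$ has been destroyed, which contradicts minimality.

Every cycle of~$G$ of length at most~$L$ therefore lies in~$\Gamma_0$, where such cycles are directed and pairwise disjoint. Finally, $|G|\ge N\mu\to\infty$ as $s\to\infty$.
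\end{proof}

\section{Prescribed spectra and the oriented Kesten--McKay law}\label{sec:cons}
\subsection{The inverse problem.}
Kim, Ormes and Roush~\cite{KOR} proved that a finite multiset~$\Lambda$ of non-zero complex numbers is the non-zero spectrum of a primitive digraph if and only if it satisfies conditions (a) and~(c) of Theorem~\ref{thm:spectra} and has a simple positive element exceeding all the others in modulus. We combine this with the following result of Marcus~\cite{Marcus}, whose short proof we recall.

\begin{lemma}\label{lem:marcus}
A primitive digraph with spectral radius~$d$ is conjugate to a primitive $d$-regular digraph.
\end{lemma}

\begin{proof}
Let $r$ be a positive integer right eigenvector for~$d$. If $r$ is not constant, some vertex~$v$ where $r$ is maximal has an arc to a vertex where $r$ is smaller. Then $v$ has more than $d$ outgoing arcs. Among $d$ of them, including that one, there is a non-empty set over whose heads the sum of~$r$ is divisible by~$d$. This sum is less than~$dr(v)$. Replace $v$ by two vertices, giving this set of arcs to one and the other outgoing arcs to the other, and duplicating the incoming arcs. This is a conjugacy which preserves in-degrees. The new digraph has a positive integer eigenvector with the same sum of entries, so the process stops. It stops with $r$ constant, that is, with all out-degrees equal to~$d$. Now apply the same procedure to the reversed digraph.
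\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectra}]
Conditions (a)--(c) are necessary by the theorem of Kim, Ormes and Roush. So is~(d), because every directed closed walk contains a cycle. Conversely, that theorem and Lemma~\ref{lem:marcus} give a primitive $d$-regular digraph~$H$ with non-zero spectrum~$\Lambda$. Apply Theorem~\ref{thm:main} with $L=g$. A cycle of~$G$ of length at most~$g$ would be directed, which~(d) excludes.
\end{proof}

Conditions (c) and~(d) can always be met by adjoining roots of unity.

\begin{corollary}
Let $d\ge2$, and let $\Lambda_0$ be the multiset of roots of a monic integer polynomial whose roots satisfy $0<|\lambda|<d$. For every~$g$, there is a primitive $d$-regular digraph of girth larger than~$g$ whose non-zero spectrum consists of $d$, $\Lambda_0$ and roots of unity.
\end{corollary}

\begin{proof}
Write $(1-dt)\prod_{\lambda\in\Lambda_0}(1-\lambda t)=\prod_{k\ge1}(1-t^k)^{o_k}$ with $o_k\in\ZZ$. Then $ko_k$ is the sum in condition~(c), and $o_k\sim d^k/k$. Multiply the polynomial by $(1-t^k)^{-o_k}$ for each of the finitely many~$k$ with $o_k<0$. Multiply it also by $\bigl((1-t^{k(g+1)})/(1-t^k)\bigr)^{o_k}$ for each $k\le g$ with $o_k>0$. The new exponents are non-negative and vanish for $k\le g$, so Theorem~\ref{thm:spectra} applies to the reciprocals of the roots.
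\end{proof}

\subsection{Star moments and eigenvalues.}
Most vertices of~$G$ lie in networks whose internal arcs play no part in the conjugacy. This gives the freedom needed for our last theorem.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For~(a), take $G_m$ from Theorem~\ref{thm:main} with $L=m$ and $|G_m|\ge m$. For $m\ge j$, it has at most $\Tr A_H^j/j$ cycles of length~$j$. Hence, for a fixed radius, all but boundedly many balls of~$G_m$ are balls of the directed tree. This gives~\eqref{eq:star}, as in~\cite[Theorem~2]{DS}.

For~(b), let $n':=|H'|$. Let $W'_i$ be the network of width~$n'$ and depth~$i$ in which every step has matrix~$A_{H'}$. We run the construction of Section~\ref{sec:proof} with $L=1$ and $s\to\infty$, with an arbitrary final matching and two changes. In~$\Gamma_1$, replace as many groups of $n'$ copies of~$W_i$ as possible by $N_0$ copies of~$W'_i$. This preserves~$\Phi_{\Gamma_1}$. For the mixer, take one of depth $\lceil C_0\log N\rceil$ and extend it to depth~$\mu$ using $\lfloor N/n'\rfloor$ parallel networks~$W'_i$ and fewer than $n'$ networks of width~$1$. This is still a mixer, so the resulting digraph is conjugate to~$H$.

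It has at least $N\mu$ vertices. Only $\mu^{O(1)}+O(N\log N)=o(N\mu)$ of them lie outside the networks~$W'_i$. There are $O(N)$ such networks, so $O(kN)$ vertices lie within $k$ layers of their ends. Let $w$ have length~$k$. At any other vertex, which is a copy of some $v\in H'$, the diagonal entry of~$A^w$ is $A_{H'}^w(v,v)$ if $w$ is balanced, and $0$ otherwise. Each $v$ occurs equally often, and all diagonal entries are at most~$d^k$. The result follows.
\end{proof}

Along the sequences of Theorem~\ref{thm:star}, the number of non-zero eigenvalues is constant, so the empirical spectral distribution tends to the point mass at~$0$. In part~(a), the number of cycles of each length stays bounded, as it does in expectation for uniform random regular digraphs~\cite{DS}. The oriented Kesten--McKay law~\cite{HH} thus depends on more than these counts.

Three questions are not settled by our construction. First, the induction in Lemma~\ref{lem:mixer} gives a tower-type bound on the size of~$G$, and we do not know whether $L$ can be of order $\log|G|$. Second, $G$ contains long layered pieces and is a poor expander. It would be interesting to know whether Theorem~\ref{thm:main} holds with a uniform gap between the two largest singular values. Third, aperiodicity is used in Lemma~\ref{lem:open}, and we have not treated periodic digraphs.

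\end{document}
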